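\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Defending Gossip Networks Against Timestomping: The Order of the Minimax Truncated Age on Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fresh a gossip network of $n$ nodes can be kept when a fixed but unknown set of at most $f$ nodes manipulates timestamps. The honest nodes know the network and may run any protocol that treats payloads as opaque. The infected nodes may collude and adapt. Performance is the long-run average age truncated at $n$, the mean age of a node that does not gossip. For every topology and all Poisson link rates, we determine the minimax age up to universal constants. It is the smallest achievable sum of the attack-free age and the loads of the $f$ busiest nodes, where the load of a node is the expected number of users whose packet came through it. If every link has a reverse link, this order is attained by \emph{toll gossip}, which stores one payload per node, uses no cryptography, and backdates incoming timestamps by amounts learned from untrusted feedback. When each node gossips at total rate at most that of the source, it follows that one infected node costs only a constant factor on every vertex-transitive network. Under the same rate constraint, the fully connected network is an order-optimal topology, with minimax age $\Theta(f\log n/\log(f+1))$. In contrast, every tree has minimax age $\Omega(\sqrt{fn})$, however fast its links are. For uniform gossip on undirected graphs of bounded degree, vertex separators determine the minimax age within a factor $O(\log n)$.
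\end{abstract}

\section{Introduction}

In age-based gossip, a node that is offered a packet keeps it if its timestamp is later than that of the stored packet. With truthful timestamps this rule cannot be improved, and its performance is well understood. The average age is of order $\log n$ in the fully connected network \cite{yates}, $\sqrt n$ in the ring \cite{buyukates,mm} and $n^{1/3}$ in the square grid \cite{grid,mm}. Through first passage percolation, \cite{mm} shows that the growth of balls determines the age in every bounded-degree graph, and \cite{msu} relates the degradation of information to the number of hops that a packet travels.

The rule fails when a timestamp is false. Kaswan and Ulukus \cite{ku} introduce a \emph{timestomping} node, which presents its stale packet as new. They prove that one such node raises the age of the fully connected network to order $n$, whereas most nodes of a unidirectional ring stay at order $\sqrt n$. They leave open the bidirectional ring and the topologies between the two extremes. In \cite{surface}, they observe that the attack of \cite{ku} is easy to notice, and they call for a study of adversaries that choose their timestamps more carefully. Reference \cite{cache} studies an informed adversary for one user served by a source and a cache. The network results in \cite{ku} concern one acceptance rule and one family of attacks. They do not tell us how much of the damage is caused by the topology and how much by the trust placed in timestamps.

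In this paper, we let both sides play optimally on an arbitrary network. The usual defenses do not settle this game. Byzantine diffusion protocols \cite{mmr,ms} accept an update once it has been corroborated from several origins, but here each update enters the network at a single node. The resilient estimator of \cite{mitra} works with numerical state estimates, whereas our nodes, like those of \cite{ku}, never examine payloads. Tests on timestamps cannot expose an infected node that reproduces the timestamp statistics of an honest one.

Our main result, Theorem~\ref{thm:main}, gives the value of the game within universal constants, for opaque payloads, a fixed infected set of size at most $f$, and long-run age truncated at $n$. Choose a route for the packet used by each node, and let the \emph{load} of a node be the expected number of chosen routes that contain it. Then
\begin{align*}
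\text{minimax age}=\Theta\Big(\inf_{\text{choices of routes}}\big\{\text{average age of the routes}+\text{sum of the $f$ largest loads}\big\}\Big).
\end{align*}
The lower bound comes from an attack that cannot be detected. For the upper bound, we show that an adversary can be confined to the influence that its nodes would have had if they were honest. In networks with two-way links, this needs only one stored payload per node. Each node subtracts a \emph{toll} from the timestamps arriving on a link, and the toll rises when the link serves more users than its budget allows. The difficulty is that the number of users served must be learned from downstream reports, which the adversary can forge to make honest links expensive. We show that forged reports can be charged to the links that enter the infected set.

The formula changes the picture of which topologies are vulnerable. Suppose that each node gossips at total rate at most that of the source, as in \cite{ku}. Then one infected node changes the optimal truncated age of a vertex-transitive network by only a constant factor, and full connectivity is order-optimal for every $f$. The particular attack that produces age $\Theta(n)$ in \cite{ku} leaves age $O(\log n)$ under toll gossip, even without truncation. What no protocol can overcome is a small separator. For instance, a balanced binary tree has logarithmic age without an attack \cite{mm}, but minimax age $\Omega(\sqrt n)$ with one infected node.

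Several of our tools have earlier origins. Limiting unverifiable claims by long-run quotas is the idea of \cite{js}. Link weights against Byzantine routers appear in \cite{odsbr}, and link capacities against false voters in \cite{sumup}. Our toll update is the dual price update of \cite{low}, analyzed as a virtual queue \cite{neely}. The separator theorem is a flow--cut comparison in the spirit of \cite{lr}, and its proof uses the random partition of \cite{ckr}.

Throughout, $\Theta(\cdot)$ means both $O(\cdot)$ and $\Omega(\cdot)$. The hidden constants are universal unless we say otherwise.

\section{System Model and Route Characterization}\label{sec:model}

The network has a source, users $\mathcal N=\{1,\ldots,n\}$ with $n\ge2$, and a nonempty set $\mathcal L$ of directed links. Link $e=(i,j)$ \emph{ticks} as a Poisson process of rate $\lambda_e>0$. At a tick, $i$ may send a packet to $j$, and $j$ knows which link it came from. We choose the time unit so that the source has total rate $1$. It ticks at each user with rate $1/n$ and delivers a new payload marked with the current time. All these processes are independent, and for the analysis we extend them to negative times. At time $0$, every node has a payload generated at time $0$.

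The network is \emph{two-way} if $(i,j)\in\mathcal L$ implies $(j,i)\in\mathcal L$; the two rates may differ. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme link rates. We write $\Delta_0$ for the long-term expected age of ordinary gossip without an attack, averaged over the users.

A \emph{protocol} is any causal, possibly randomized, rule for the honest nodes. It may depend on the network and on $f$, and it may use a common clock, unlimited memory, arbitrary headers and any finite number of payloads per packet. The only restriction is that payloads are \emph{opaque}: a node can store and forward them, but its decisions depend only on tick times, headers and its random bits. In particular, it cannot authenticate a payload or test two payloads for equality. At each time, node $v$ designates one stored payload, and $X_v(t)$ is the true age of that payload.

An \emph{attack} consists of a fixed set $F$ of infected nodes, unknown to the protocol, and a strategy for these nodes. They may collude and observe the entire past of the system, but not future ticks. At the ticks of their links they may send arbitrary headers with any payloads they have received, or send nothing. This includes the node capture attacks of \cite{ku}. It also includes the meddler in the middle of \cite{ku}, if its victim is counted as infected. We write $H=\mathcal N\setminus F$.

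For a horizon $D>0$, let $\bar X_v(t)=\min\{X_v(t),D\}$ for $v\in H$ and $\bar X_v(t)=D$ for $v\in F$. For an integer $1\le f\le n$, define the cost and the \emph{minimax age} by
\begin{align}
J_D=\limsup_{T\to\infty}\frac1{nT}\int_0^T\sum_{v}\E[\bar X_v(t)]\,dt,\qquad
V_f=\inf_{\text{protocols}}\ \sup_{\text{attacks},\,|F|\le f}J_n .
\end{align}
Some truncation is needed against such attacks. Otherwise, a node that replays its initial payload causes infinite cost whenever it is believed for a positive fraction of the time. The level $D=n$ is the mean age of a node that ignores gossip. At this level, the infected nodes themselves contribute at most $f$ to the cost.

A \emph{route} $\gamma$ to $v$ at time $t$ consists of distinct nodes $u_1,\ldots,u_k=v$ and times $t-D<t_1<\cdots<t_k\le t$, where $t_1$ is a source tick at $u_1$ and $t_m$ is a tick of $(u_{m-1},u_m)$ for $m\geq2$. Its age is $x(\gamma)=t-t_1$. We also allow a \emph{null route}, which has no nodes and age $D$.

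A \emph{routing} $\rho$ selects a route $\gamma_v$ for each $v$, by a time-invariant rule that uses the ticks in $(t-D,t]$ and independent randomness. A routing is only a benchmark, and need not be implementable. Its age, node loads and link loads are
\begin{align}
\Delta(\rho)=\frac1n\sum_v\E[x(\gamma_v)],\qquad b_a=\sum_v\Prob(a\in\gamma_v),\qquad c_e=\sum_v\Prob(e\in\gamma_v).
\end{align}
Let $b(F)=\sum_{a\in F}b_a$. A route enters and leaves each node at most once, so
\begin{align}\label{eq:inout}
\sum_i c_{(i,a)}\le b_a,\qquad \sum_j c_{(a,j)}\le b_a .
\end{align}
The \emph{freshest routing} $\rho_0$ selects uniformly among the routes of least age. Ordinary gossip delivers the freshest payload that can reach a node, so $\Delta(\rho_0)\le\Delta_0$. With $D=n$, define
\begin{align}\label{eq:phi}
\Phi_f=\inf_\rho\Big\{\Delta(\rho)+\max_{|F|\le f}b(F)\Big\}.
\end{align}

\begin{theorem}\label{thm:main}
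For every network and every $1\le f\le n$,
\begin{align}
(1-e^{-1})^2\,\Phi_f\le V_f\le 2\Phi_f .
\end{align}
If the network is two-way, then for every $\epsilon>0$ there is a protocol with one payload per node and per packet that guarantees $J_n\le3\Phi_f+\epsilon$ against all attacks with $|F|\le f$.
\end{theorem}

We prove the lower bound in Section~\ref{sec:mimic}, the last assertion in Section~\ref{sec:toll}, and the bound $2\Phi_f$ in Section~\ref{sec:oneway}. We first give a dual form of $\Phi_f$. For node weights $w\ge0$ and $D=n$, let $w(\gamma)=\sum_{a\in\gamma}w_a$ and
\begin{align}
m_v(w)=\E\Big[\min_{\gamma\text{ to }v}\{x(\gamma)+w(\gamma)\}\Big],\qquad M(w)=\frac1n\sum_v m_v(w).
\end{align}
The null route gives $m_v(w)\le n$. The function $M$ is continuous, concave and nondecreasing.

\begin{lemma}\label{lem:dual}
$\Phi_f=\max\{M(w):w\ge0,\ \sum_a w_a=fn\}$.
\end{lemma}

\begin{Proof}
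The inner maximum in (\ref{eq:phi}) equals the maximum of $\frac1n\sum_a w_ab_a$ over the polytope $\{0\le w_a\le n,\ \sum_aw_a\le fn\}$. The set of vectors $(\Delta(\rho),b_1,\ldots,b_n)$ is bounded, and it is convex because routings can be mixed. The minimax theorem, applied to its closure, lets us exchange the infimum and the maximum. For fixed $w$, the infimum over $\rho$ is $M(w)$. Finally, $M$ is nondecreasing and does not change when weights above $n$ are lowered to $n$. Its maximum over the polytope therefore equals the stated maximum.
\end{Proof}

\section{Mimicry Attack on an Arbitrary Network}\label{sec:mimic}

Fix any protocol. In the \emph{mimicry attack}, each infected node runs the protocol faithfully, with two changes. It replaces its source ticks by a private, independent Poisson process of rate $1/n$. It also replaces every payload that it sends by the latest payload that it really received from the source. Thus, like the adversary of \cite{ku}, it needs to hold only its latest source payload.

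Since payloads are opaque, all headers and decisions have the same joint law as in a run without an attack. We may therefore use one attack-free run as the \emph{simulated run} for every $F$, and generate the real source ticks of the infected nodes independently of it.

Fix $t\ge n$ and a node $v$. In the simulated run, trace the payload designated by $v$ back to its generation and erase the loops. This gives a route $\gamma$ of the same age, or the null route if that age is at least $n$. Put $\alpha=1-e^{-1}$.

If $v$ is honest and no infected node handled this payload, its real and simulated ages agree. If $v$ is honest and $a$ was the last infected node to handle it, the real payload is no newer than the latest real source payload of $a$. The age of the latter, truncated at $n$, is independent of the simulated run and has mean $\alpha n$. If $v$ is infected, its cost is $n$. In all cases,
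\begin{align}\label{eq:mimic}
\E[\bar X_v(t)\mid\text{simulated run}]\ge\alpha\Big(n-(n-x(\gamma))\one\{\gamma\cap F=\emptyset\}\Big).
\end{align}

Let $w$ attain the maximum in Lemma~\ref{lem:dual}. Form $F$ from $f$ independent draws, each equal to $a$ with probability $w_a/(fn)$. Given the simulated run, $F$ misses $\gamma$ with probability $(1-w(\gamma)/(fn))^f\le e^{-w(\gamma)/n}$. We use $1-y\le e^{-y}$ and $1-e^{-y}\ge\alpha\min\{1,y\}$ for $y\geq 0$. The average of (\ref{eq:mimic}) over $F$ is then at least
\begin{align}
\alpha n\Big(1-e^{-(x(\gamma)+w(\gamma))/n}\Big)\ge\alpha^2\min\{n,\,x(\gamma)+w(\gamma)\}.
\end{align}
The right side has expectation at least $\alpha^2m_v(w)$. Hence, at every $t\ge n$, the cost averaged over $v$ and $F$ is at least $\alpha^2\Phi_f$. There are finitely many sets $F$, so one of them gives $J_n\ge\alpha^2\Phi_f$. This proves the lower bound in Theorem~\ref{thm:main}.

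\section{Toll Gossip on Two-Way Networks}\label{sec:toll}

Fix a two-way network, a horizon $D$ and a routing $\rho$. The protocol uses $\rho$ only through the numbers $c_e$, which serve as link budgets. Time is divided into frames of length $L=D+W+R$. Each frame consists of a warm-up of length $D$, a \emph{window} of length $W$ and a \emph{report period} of length $R$, in this order.

Node $j$ stores one payload with a timestamp $U_j$, initially $0$. Its \emph{apparent age} is $\hat X_j(t)=t-U_j(t)$, and it is \emph{active} when $\hat X_j(t)<D$. Each endpoint of a link $e$ keeps a copy of a toll $z_e$, initially $0$. There are three rules.

\begin{enumerate}
\item \emph{Backdating.} Source packets are always adopted. At every tick of $e=(i,j)$, node $i$ sends its payload and timestamp. If timestamp $u$ arrives at time $t$, node $j$ computes $u'=\min\{u,t\}-z_e$. If $u'>U_j$, it adopts the payload with timestamp $u'$.

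\item \emph{Reporting.} A transmission of the current frame is \emph{live} if it precedes the report period and $t-u'<D$. Suppose that $j$ adopts a live transmission $\tau$ from $i$. Let $h(\tau)$ be the fraction of the window in which $j$ is active and holds this copy. The \emph{children} of $\tau$ are the live transmissions that $j$ makes while holding this copy. At every tick of $(j,i)$ in the report period, $j$ reports, for each such $\tau$, the number
\begin{align}\label{eq:report}
\min\Big\{n,\ h(\tau)+\sum_{\sigma\text{ child of }\tau}y(\sigma)\Big\}.
\end{align}
Here $y(\sigma)$ is the largest value reported so far for $\sigma$ by its receiver, clipped to $[0,n]$. It is $0$ if there has been no report.

\item \emph{Updating.} At the end of the frame, both endpoints of $e$ compute $Y_e=\sum_{\tau\text{ live on }e}y(\tau)$ and replace $z_e$ by $\max\{0,z_e+\eta(Y_e-c_e)\}$, where $\eta>0$ is a step size.
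\end{enumerate}

Two honest endpoints see the same transmissions and reports, so their copies of the toll always agree. If only one endpoint is honest, then liveness, $y$, $Y_e$ and $z_e$ refer to the records of that endpoint. We write $\mathcal L_{HH}$, $\mathcal L_{HF}$ and $\mathcal L_{FH}$ for the links from $H$ to $H$, from $H$ to $F$ and from $F$ to $H$.

\begin{theorem}\label{thm:toll}
For every two-way network, horizon $D$, routing $\rho$ and $\epsilon>0$, there are $R,W,\eta$ and $K_0$ such that toll gossip satisfies
\begin{align}
\frac1{nKL}\int_0^{KL}\sum_v\E[\bar X_v(t)]\,dt\le\Delta(\rho)+\frac{3D}{n}\,b(F)+\epsilon
\end{align}
for every $F$, every attack by $F$ and every integer $K\ge K_0$. The time $K_0L$ is at most polynomial in $n$, $D$, $1/\epsilon$, $\lambda_{\max}$ and $1/\lambda_{\min}$.
\end{theorem}

Taking $D=n$ and a nearly optimal routing in (\ref{eq:phi}) gives the last assertion of Theorem~\ref{thm:main}. Taking $\rho=\rho_0$ gives a protocol that does not depend on $f$ and has cost at most $\Delta_0+\epsilon$ when there is no attack.

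\subsection{Tolls and Reports}

The first lemma is the usual drift estimate for a virtual queue.

\begin{lemma}\label{lem:queue}
Let $z_1=0$ and $z_{k+1}=\max\{0,z_k+\eta(Y_k-c)\}$. Suppose that $0\le c\le\Lambda$, $Y_k\ge0$, $\E[Y_k^2]\le\Lambda^2$, and $Y_k=0$ whenever $z_k\ge D$. Then
\begin{align}
\frac1K\sum_{k=1}^K\E[z_k(c-Y_k)]\le\eta\Lambda^2,\qquad
\frac1K\sum_{k=1}^K\E[Y_k]\le c+\frac{D}{\eta K}+\frac{\Lambda}{\sqrt K}.
\end{align}
\end{lemma}

\begin{Proof}
Sum $z_{k+1}^2\le z_k^2-2\eta z_k(c-Y_k)+\eta^2(Y_k-c)^2$ over $k$ and use $\E[(Y_k-c)^2]\le2\Lambda^2$. This gives the first bound. The sequence cannot increase from a value of at least $D$, so
\begin{align}
\eta\sum_{k=1}^K(Y_k-c)\le z_{K+1}\le D+\eta\max_{k\le K}Y_k .
\end{align}
Since $\E[\max_kY_k]\le(\sum_k\E[Y_k^2])^{1/2}\le\Lambda\sqrt K$, the second bound follows.
\end{Proof}

The lemma applies to every link with an honest endpoint, with $\Lambda=n(1+\lambda_{\max}L)$. Indeed, $c_e\le n$, the total $Y_e$ is at most $n$ times the number of ticks of $e$ in the frame, and no transmission on $e$ is live when $z_e\ge D$.

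Next, we compare the reports with the truth. Trace the copy held by an honest node $v$ at time $t$ backward through its adoptions. Stop at a transmission by an infected node, in which case the copy is \emph{tainted}, or else at the generation of the payload. Let $s_v(t)$ be the time at which the trace stops. The transmissions encountered, including the one by the infected node, form the \emph{trail} of $v$. By the first rule,
\begin{align}\label{eq:trail}
\hat X_v(t)\ge t-s_v(t)+(\text{sum of the tolls paid on the trail}).
\end{align}
Timestamps do not increase along a trail. The timestamp of an honest node never decreases, and it strictly increases at each adoption from a link. Hence no honest node occurs twice on a trail.

Fix a frame, and write $\langle\cdot\rangle$ for the time average over its window. Suppose that $t$ is in the window and $v$ is active. Then $s_v(t)>t-D$, so the trail lies in this frame. Each of its transmissions has $u'\ge U_v(t)>t-D$ and is therefore live. For a live transmission $\tau$ with an honest receiver, define
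\begin{align}
g(\tau)=\big\langle\,\#\{v\in H:\ v\text{ is active and its trail contains }\tau\}\,\big\rangle,
\end{align}
and let $G_e=\sum_{\tau\text{ live on }e}g(\tau)$. Thus $G_e$ is the true load of $e$, and $g(\tau)\le n$. If $\tau$ is not adopted, then $g(\tau)=y(\tau)=0$. Otherwise,
\begin{align}\label{eq:grec}
g(\tau)=h(\tau)+\sum_{\substack{\sigma\text{ child of }\tau\\ \text{with honest receiver}}}g(\sigma).
\end{align}

\begin{lemma}\label{lem:reports}
In every frame and under every attack,
\begin{align}\label{eq:forged}
\sum_{e\in\mathcal L_{HH}}z_eY_e\le\sum_{e\in\mathcal L_{HH}}z_eG_e+D\sum_{e\in\mathcal L_{HF}}Y_e .
\end{align}
Moreover, except with probability at most $\delta=n|\mathcal L|\exp(-\lambda_{\min}R/n)$, we have $Y_e\ge G_e$ for every link with an honest receiver.
\end{lemma}

\begin{Proof}
The values $y(\cdot)$ only increase during the report period. For an adopted live $\tau$ with an honest receiver, their final values therefore satisfy $y(\tau)\le h(\tau)+\sum_{\sigma\text{ child of }\tau}y(\sigma)$. Expand this inequality repeatedly, stopping at transmissions into $F$. By (\ref{eq:grec}),
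\begin{align}
y(\tau)\le g(\tau)+\sum_{\substack{\sigma\text{ descendant of }\tau\\ \text{with infected receiver}}}y(\sigma).
\end{align}
Multiply by the toll of the link of $\tau$ and sum over the live transmissions on $\mathcal L_{HH}$. Consider a transmission $\sigma$ from an honest node $i$ into $F$ at time $s$. The coefficient of $y(\sigma)$ is at most the sum of the tolls of its ancestors. These ancestors lie on the trail of $i$ at time $s$, so (\ref{eq:trail}) bounds the coefficient by $\hat X_i(s)$. This is less than $D$ because $\sigma$ is live, which proves (\ref{eq:forged}).

For the second claim, divide the report period into $n$ equal parts. Except with probability at most $\delta$, every link ticks in every part. The adopted live transmissions with honest receivers form a forest under the child relation. A chain in this forest has distinct receivers, and hence at most $n$ members. Give the leaves height $1$. By (\ref{eq:report}), (\ref{eq:grec}) and $g(\tau)\le n$, induction on $m$ shows that after part $m$ we have $y(\tau)\ge g(\tau)$ for every $\tau$ of height at most $m$.
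\end{Proof}

\subsection{Proof of Theorem~\ref{thm:toll}}

Fix a frame, a time $t$ in its window and $v\in H$. Let $\ell_v=t-s_v(t)$ if $v$ is active, and $\ell_v=D$ otherwise. Let $I_v$ indicate that $v$ is active and its copy is tainted. An untainted copy has true age $t-s_v(t)$, so
\begin{align}\label{eq:split}
\bar X_v(t)\le\ell_v+DI_v .
\end{align}
The trail of a tainted copy has exactly one transmission on $\mathcal L_{FH}$. Thus $\langle\sum_{v\in H}I_v\rangle=\sum_{e\in\mathcal L_{FH}}G_e\le n$, and Lemma~\ref{lem:reports} gives
\begin{align}\label{eq:taint}
\E\Big\langle\sum_{v\in H}I_v\Big\rangle\le\sum_{e\in\mathcal L_{FH}}\E[Y_e]+n\delta .
\end{align}

To control $\ell_v$, we bound the apparent age from both sides. From (\ref{eq:trail}),
\begin{align}\label{eq:below}
\Big\langle\sum_{v\in H}\min\{\hat X_v,D\}\Big\rangle\ge\Big\langle\sum_{v\in H}\ell_v\Big\rangle+\sum_{e\in\mathcal L_{HH}}z_eG_e .
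\end{align}
For the other direction, let $\gamma_v$ be the route selected by $\rho$ at time $t$. It lies in the current frame. Suppose that it is not null and avoids $F$. Honest timestamps never decrease, so induction along the route gives $U_v(t)\ge t_1-\sum_{e\in\gamma_v}z_e$, whatever other packets were adopted on the way. Consequently, in every case,
\begin{align}\label{eq:above}
\min\{\hat X_v,D\}\le x(\gamma_v)+\sum_{e\in\gamma_v\cap\mathcal L_{HH}}z_e+D\one\{\gamma_v\cap F\ne\emptyset\}.
\end{align}
The tolls are fixed before the frame begins, so they are independent of $\gamma_v$. The toll terms in (\ref{eq:above}), summed over $v\in H$, therefore have expectation at most $\sum_{e\in\mathcal L_{HH}}c_e\E[z_e]$.

Write $\pi_v=\Prob(\gamma_v\cap F\ne\emptyset)$. Combining (\ref{eq:forged}), (\ref{eq:below}) and (\ref{eq:above}),
\begin{align}\label{eq:core}
\E\Big\langle\sum_{v\in H}\ell_v\Big\rangle\le\sum_{v\in H}\big(\E[x(\gamma_v)]+D\pi_v\big)+\sum_{e\in\mathcal L_{HH}}\E[z_e(c_e-Y_e)]+D\sum_{e\in\mathcal L_{HF}}\E[Y_e].
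\end{align}
For $v\in F$, the route $\gamma_v$ is null or meets $F$, so $D\le\E[x(\gamma_v)]+D\pi_v$. Also, $\sum_v\pi_v\le b(F)$. With (\ref{eq:split}) and (\ref{eq:taint}), this yields
\begin{align}
\E\Big\langle\sum_{v}\bar X_v\Big\rangle\le{}& n\Delta(\rho)+Db(F)+nD\delta\nonumber\\
&+\sum_{e\in\mathcal L_{HH}}\E[z_e(c_e-Y_e)]+D\sum_{e\in\mathcal L_{HF}\cup\mathcal L_{FH}}\E[Y_e].
\end{align}

Average over $K$ frames and apply Lemma~\ref{lem:queue}. By (\ref{eq:inout}), the budgets of the links in $\mathcal L_{HF}\cup\mathcal L_{FH}$ sum to at most $2b(F)$. Outside the windows, each node costs at most $D$. The average cost is thus at most
\begin{align}\label{eq:errors}
\Delta(\rho)+\frac{3D}{n}b(F)+D\delta+\frac{D(D+R)}{L}+\frac{|\mathcal L|}{n}\left(\eta\Lambda^2+\frac{D^2}{\eta K}+\frac{D\Lambda}{\sqrt K}\right).
\end{align}
Choose $R$, then $W$, then $\eta$, and then $K_0$, so that each of the five error terms is at most $\epsilon/5$. Each of $R$, $W$, $1/\eta$ and $K_0$ can be taken polynomial in the stated parameters. This completes the proof. $\blacksquare$

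\subsection{Untruncated Age Under the Oblivious Attack}

In the most damaging attacks of \cite{ku}, an infected node accepts only source packets and marks each outgoing packet with the current time or with $0$ according to an independent coin. In our setting, such a node also sends no reports. Against these attacks, truncation is unnecessary.

\begin{corollary}\label{cor:uncapped}
For every two-way network and $\epsilon>0$, toll gossip with routing $\rho_0$ and suitable parameters has the following property. If the nodes of $F$ carry out the attack just described, then the long-run average of the untruncated age $\frac1n\sum_v\E[X_v(t)]$ is at most $\Delta_0+2b(F)+\epsilon$.
\end{corollary}

\begin{Proof}
Take $D\ge n$. Let $A_v(t)$ be the time since the last source tick at $v$, which is exponential with mean $n$. For honest $v$, we have $t-s_v(t)\le\hat X_v(t)\le A_v(t)$.

The source ticks at $F$ are independent of everything that the honest nodes do. Given the trails, a tainted payload therefore has mean age at most $n$ when it leaves $F$. It follows that $\E[X_v(t)]\le2n$ at all times. In a window,
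\begin{align}
\E[X_v]&\le\E[\ell_v]+n\E[I_v]+\E[(A_v-D)^+]+n\Prob(A_v\ge D)\nonumber\\
&=\E[\ell_v]+n\E[I_v]+2ne^{-D/n}.
\end{align}

Since $\hat X_v\le A_v$, the last term of (\ref{eq:above}) may be replaced by $(A_v-x(\gamma_v))\one\{\gamma_v\cap F\ne\emptyset\}$. When the ticks are revealed backward from $t$, the age of a freshest route is a stopping time. The revealed ticks and the tie-breaking determine $\gamma_v$. By memorylessness, the new term has mean at most $n\pi_v$. Hence (\ref{eq:core}) holds with $n\pi_v$ in place of $D\pi_v$, and its last sum vanishes because $F$ sends no reports.

For $v\in F$, we have $\E[X_v]\le n\le\E[x(\gamma_v)]+n\pi_v$. Using (\ref{eq:taint}) and Lemma~\ref{lem:queue} as before, the long-run average is at most
\begin{align}
\Delta_0+2b(F)+2ne^{-D/n}+n\delta+\frac{2n(D+R)}L+\frac{|\mathcal L|}n\eta\Lambda^2 .
\end{align}
Choose $D$, $R$, $W$ and $\eta$ in this order.
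\end{Proof}

\section{Networks With One-Way Links}\label{sec:oneway}

Without reverse links, reports cannot be returned. The order of the minimax age is still $\Phi_f$, because a general protocol can forward all payloads and let each user apply its own tolls.

Fix a routing $\rho$ with $D=n$, and use frames with $R=0$. Each stored payload carries a label $(u,Q)$, consisting of a claimed generation time and a claimed set of handlers. A payload delivered by the source to $j$ at time $t$ has label $(t,\{j\})$, and the initial payload has label $(0,\{j\})$. At a tick of $(i,j)$ at time $t$, node $i$ sends everything it stores. Node $j$ stores each item with the label $(\min\{u,t\},Q\cup\{i,j\})$. At an honest node, the last infected handler of an item always belongs to its label. A label with $Q\cap F=\emptyset$ is therefore truthful.

Node $v$ keeps a private toll $z_{v,a}$ for each node $a$, initially $0$. It designates an item that minimizes $t-u+\sum_{a\in Q}z_{v,a}$, and we denote this minimum by $\hat X_v(t)$. Let $Y_{v,a}$ be the fraction of the window in which $\hat X_v<n$ and the designated label contains $a$. At the end of the frame, $v$ updates $z_{v,a}$ as in Lemma~\ref{lem:queue}, with budget $c_{v,a}=\Prob(a\in\gamma_v)$. The lemma applies with $\Lambda=1$.

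For honest $v$, let $\ell_v=t-u$ if $\hat X_v<n$, and $\ell_v=n$ otherwise. Then
\begin{align}
\langle\bar X_v\rangle\le\langle\ell_v\rangle+n\sum_{a\in F}Y_{v,a},\qquad
\langle\min\{\hat X_v,n\}\rangle=\langle\ell_v\rangle+\sum_az_{v,a}Y_{v,a}.
\end{align}
If $\gamma_v$ is not null and avoids $F$, then $v$ stores the item that followed $\gamma_v$, with its true label. Hence, in the window,
\begin{align}
\min\{\hat X_v,n\}\le x(\gamma_v)+\sum_{a\in\gamma_v}z_{v,a}+n\one\{\gamma_v\cap F\ne\emptyset\}.
\end{align}
The tolls are again independent of $\gamma_v$, so
\begin{align}
\E\langle\bar X_v\rangle\le\E[x(\gamma_v)]+n\sum_{a\in F}\big(c_{v,a}+\E[Y_{v,a}]\big)+\sum_a\E[z_{v,a}(c_{v,a}-Y_{v,a})].
\end{align}
By Lemma~\ref{lem:queue}, the long-run average of the right side is at most $\E[x(\gamma_v)]+2n\sum_{a\in F}c_{v,a}+n\eta$. For $v\in F$, this last expression is at least $n$, so it bounds the cost of $v$ as well. Averaging over $v$ and including the warm-ups,
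\begin{align}
J_n\le\Delta(\rho)+2b(F)+n\eta+n^2/L .
\end{align}
Letting $\eta\to0$ and $L\to\infty$ and optimizing over $\rho$ gives $V_f\le2\Phi_f$. This completes the proof of Theorem~\ref{thm:main}.

\section{Effect of Network Topology}

We now evaluate $\Phi_f$, with $D=n$ unless stated otherwise. For $S\subseteq\mathcal N$, let $C_S(v)$ be the component of $v$ in the underlying undirected graph after $S$ is deleted. Put $C_S(v)=\{v\}$ for $v\in S$. Define
\begin{align}
\kappa_f=\max_{S\subseteq\mathcal N}\ \sum_{v}\frac{1}{|C_S(v)|+|S|/f}.
\end{align}
A component of size at least $|S|/f$ contributes between $1/2$ and $1$, and a smaller one contributes roughly in proportion to its size. Thus $\kappa_f$ counts the pieces into which the graph can be cut by a separator about as large as $f$ pieces. It is related to the integrity of a graph \cite{bes}, and does not depend on the rates.

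\begin{theorem}\label{thm:sep}
Every network satisfies $V_f=\Omega(\kappa_f)$. If the network is two-way and every link has rate at least $1/d$, then $V_f=O\big((1+d/f)\,\kappa_f\log n\big)$.
\end{theorem}

The second hypothesis holds for uniform gossip on an undirected graph of maximum degree $d$, where each node divides rate $1$ equally among its neighbors.

\begin{Proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}, it suffices to bound the maximum of $M(w)$.

\emph{Lower bound.} Put weight $fn/|S|$ on each node of $S$; if $S$ is empty, take any admissible $w$. A non-null route to $v$ either meets $S$ or starts in $C_S(v)$. Hence $m_v(w)\ge\E[\min\{\beta,Z\}]$, where $\beta=n/\max\{1,|S|/f\}$ and $Z$ is exponential with mean $n/|C_S(v)|$. Using $1-e^{-y}\ge y/(1+y)$,
\begin{align}
m_v(w)\ge\frac{n}{|C_S(v)|+\max\{1,|S|/f\}}\ge\frac{n}{2(|C_S(v)|+|S|/f)} .
\end{align}
Thus $\Phi_f\ge\kappa_f/2$.

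\emph{Upper bound.} Fix $w\geq0$ with $\sum_aw_a=fn$, and let $\omega_a=w_a+d$. Give each edge $\{a,a'\}$ the length $(\omega_a+\omega_{a'})/2$. Let $\operatorname{dist}$ be the resulting distance and $B(v,r)$ the closed ball. We claim that
\begin{align}\label{eq:ball}
m_v(w)\le2r+\frac n{|B(v,r)|}\qquad\text{for all }r\ge0 .
\end{align}
This is trivial if the ball has one node. Otherwise, each $u\in B(v,r)$, including $v$, has a path to $v$ whose nodes have total $\omega$-weight at most $2r$. Follow this path backward from time $t$, always taking the latest available tick, and let $T_u$ be the time used. Each link takes mean time at most $d$, so $\E[T_u]$ plus the $w$-weight of the path is at most $2r$.

Given the link ticks, the times from $t-T_u$ back to the previous source tick at $u$ are independent exponentials with mean $n$. Their minimum has mean $n/|B(v,r)|$, and the minimizing $u$ is independent of the link ticks. Use the resulting route, or the null route if its age is at least $n$. This proves (\ref{eq:ball}).

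Let $r_v=\min_{r\ge0}\{r+n/|B(v,r)|\}$. Then
\begin{align}\label{eq:rv}
1\le r_v\le n,\qquad m_v(w)\le2r_v,\qquad |r_u-r_v|\le\operatorname{dist}(u,v).
\end{align}
For each $s\in\{1,2,4,\ldots\}$ with $s\le n$, let $N_s=\{v:s\le r_v<2s\}$. Every $u\in N_s$ satisfies $|B(u,s/2)|\le2n/s$.

We construct a separator $S_s$ for each scale. Order $N_s$ uniformly at random, and independently choose $\xi$ uniformly from $[0,s/2]$. Say that $u\in N_s$ \emph{touches} a node $a$ if $\operatorname{dist}(u,a)-\omega_a/2\le\xi$, and \emph{covers} it if $\operatorname{dist}(u,a)+\omega_a/2\le\xi$. The \emph{owner} of a touched node is the first member of $N_s$ that touches it. Let $S_s$ consist of the touched nodes that are not covered by their owners.

If $u$ covers a node, then $u$ touches all its neighbors. Suppose that $a,a'\notin S_s$ are adjacent and that $a$ is touched. The owner of $a$ touches $a'$, and the owner of $a'$ then touches $a$, so the two owners coincide. Every $v\in N_s$ touches itself. If $v\notin S_s$, its whole component is therefore covered by one owner. If $v\in S_s$, then $|C_{S_s}(v)|=1$. In both cases, $|C_{S_s}(v)|\le2n/s$, and the definition of $\kappa_f$ gives
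\begin{align}\label{eq:scale}
s|N_s|\le\kappa_f\big(2n+s|S_s|/f\big).
\end{align}

Now fix $a$, and list $N_s$ by increasing distance from $a$. The $j$th member touches $a$ without covering it with probability at most $\min\{1,2\omega_a/s\}$. On this event, all earlier members of the list also touch $a$, so the $j$th member is the owner with conditional probability at most $1/j$. Therefore,
\begin{align}
s\,\Prob(a\in S_s)\le(1+\ln n)\min\{s,2\omega_a\}.
\end{align}
The scales $s\le2\omega_a$ sum to at most $4\omega_a$. If $s>2\omega_a$, then $a$ can be touched only if it is within distance $3s/4$ of $N_s$. By (\ref{eq:rv}), this requires $s/4\le r_a\le11s/4$, which holds for at most four scales. Hence $\sum_ss\,\Prob(a\in S_s)\le12(1+\ln n)\omega_a$.

Summing over $a$, we can choose the separators so that $\sum_ss|S_s|\le12(1+\ln n)(f+d)n$. By (\ref{eq:rv}) and (\ref{eq:scale}),
\begin{align}
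M(w)\le\frac4n\sum_ss|N_s|\le\kappa_f\Big(8(1+\log_2n)+48(1+\ln n)(1+d/f)\Big),
\end{align}
as required.
\end{Proof}

For symmetric networks we can remove the logarithmic gap in several cases. We say that a network has \emph{unit budget} if the outgoing rates of each node sum to at most $1$. Let $|\gamma|$ be the number of nodes of $\gamma$. The mean load of a routing is $\bar b=\frac1n\sum_ab_a=\frac1n\sum_v\E|\gamma_v|$.

\begin{lemma}\label{lem:hops}
In a unit-budget network, for every horizon $D$, routing $\rho$ and $\theta>0$,
\begin{align}
\bar b\ln\theta-2\theta\Delta(\rho)\le\ln\Big(\frac1n+e^{-2\theta D}\Big).
\end{align}
In particular, $\bar b\le6\Delta(\rho)$ if $D\ge n$.
\end{lemma}

\begin{Proof}
Fix a path of $k$ distinct nodes, and sum $e^{-2\theta x(\gamma)}$ over the routes along it. Integrating over the $k$ tick times shows that the expectation is at most $\frac1n(2\theta)^{-k}$ times the product of the link rates. By the unit budget, these products sum to at most $n$ over all such paths. Including the null route, we obtain
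\begin{align}
\frac1n\sum_v\E\big[\theta^{|\gamma_v|}e^{-2\theta x(\gamma_v)}\big]\le\frac1n\sum_{k\ge1}2^{-k}+e^{-2\theta D}.
\end{align}
Jensen's inequality gives the first claim, and $\theta=e$ gives the second.
\end{Proof}

\subsection{Case 1: Vertex-Transitive Networks}

A network is vertex-transitive if its rate-preserving automorphisms act transitively on the users. Since $M$ is concave, averaging $w$ over these automorphisms does not decrease it. Lemma~\ref{lem:dual} then gives
\begin{align}\label{eq:transitive}
\Phi_f=M(f,\ldots,f).
\end{align}
Up to constants, $f$ infected nodes thus have the same effect as adding $f$ to the age of a packet at each node that it visits.

\begin{corollary}\label{cor:transitive}
In a vertex-transitive unit-budget network, $\Delta_0/2\le V_f\le(1+12f)\Delta_0$. If the network is also two-way, then toll gossip with $\rho_0$ achieves $J_n\le(1+18|F|)\Delta_0+\epsilon$ against every attack. With the parameters and the attack of Corollary~\ref{cor:uncapped}, its untruncated age is at most $(1+12|F|)\Delta_0+\epsilon$.
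\end{corollary}

\begin{Proof}
For $\rho_0$, symmetry and Lemma~\ref{lem:hops} give $b_a=\bar b\le6\Delta_0$. The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:toll} and Corollary~\ref{cor:uncapped}.

Without an attack, no protocol beats the freshest route, so $V_f\ge\Delta(\rho_0)$ with $D=n$. Let $X$ be the stationary age of a node under ordinary gossip. The source ticks at this node before time $t-n$ show that $\E[(X-n)^+]\le n\Prob(X\geq n)\le\E[\min\{X,n\}]$. Hence $\Delta_0\le2\Delta(\rho_0)$.
\end{Proof}

\subsection{Case 2: Fully Connected Network}

\begin{corollary}\label{cor:fcn}
For $1\le f\le n$, every unit-budget network has $V_f=\Omega(f\log n/\log(f+1))$. The fully connected network with link rates $1/(n-1)$ has $V_f=\Theta(f\log n/\log(f+1))$.
\end{corollary}

\begin{Proof}
Taking $S=\mathcal N$ gives $\kappa_f\ge f/2$. This proves the lower bound if $n=2$ or $f>n/\ln n$. Otherwise, Lemma~\ref{lem:hops} with $\theta=1/(f+1)$ gives
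\begin{align}
\ln\frac n2\le\frac{2\Delta(\rho)}{f+1}+\bar b\ln(f+1)\le\frac{3\ln(f+1)}f\big(\Delta(\rho)+f\bar b\big).
\end{align}
Since $\max_{|F|\le f}b(F)\ge f\bar b$, the lower bound follows from Theorem~\ref{thm:main}.

For the fully connected network, let $\beta=f+1$, and let $k$ be the largest integer with $\beta^k\le n/2$. Start from $Q_0=\{v\}$ at time $t$ and move backward in time. In stage $m=1,\ldots,k$, wait until $\beta^m-\beta^{m-1}$ distinct nodes outside $Q_{m-1}$ have ticked into $Q_{m-1}$, and add them to form $Q_m$. New nodes appear at rate at least $\beta^{m-1}/2$, so each stage has mean duration at most $2\beta$.

Finally, wait for a source tick in $Q_k$, which takes mean time $n/\beta^k\le2\beta$. This gives a path to $v$ with at most $k+1$ nodes and mean age at most $2\beta(k+1)$. Replace it by the null route if its age is at least $n$. By (\ref{eq:transitive}), $\Phi_f\le(2\beta+f)(k+1)=O(f\log n/\log(f+1))$.
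\end{Proof}

\subsection{Case 3: Rings, Grids, Trees and Planar Networks}

\begin{corollary}\label{cor:examples}
Let $1\le f\le n$. Uniform gossip on the $k$-dimensional wrap-around grid with equal sides has $V_f=\Theta(f^{k/(k+1)}n^{1/(k+1)})$, with constants depending on $k$. In particular, the bidirectional ring has $V_f=\Theta(\sqrt{fn})$. For arbitrary link rates, every tree has $V_f=\Omega(\sqrt{fn})$, and every planar network has $V_f=\Omega(f^{2/3}n^{1/3})$.
\end{corollary}

\begin{Proof}
For the grid, put $r=(n/f)^{1/(k+1)}$, so that $n/r^k=fr$. There are $\Omega(r^k)$ nodes within $r$ hops of a node. Equations (\ref{eq:ball}) and (\ref{eq:transitive}), with edge length $f+2k$, give $\Phi_f=O(fr)$. Conversely, delete every $\lceil r\rceil$th hyperplane in each direction. This removes $O(n/r)=O(fr^k)$ nodes and leaves components of size $O(r^k)$. Hence $\kappa_f=\Omega(n/r^k)$.

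For $m\ge1$, a tree can be cut into components of size at most $m$ by deleting at most $n/m$ nodes. To do so, repeatedly delete a deepest node whose remaining subtree has more than $m$ nodes. Take $m=\sqrt{n/f}$.

By \cite{lt}, for $1\leq m\leq n$, a planar graph has a set of $O(n/\sqrt m)$ nodes whose deletion leaves components of size at most $m$. Take $m=(n/f)^{2/3}$. In both cases $\kappa_f=\Omega(n/m)$, and Theorem~\ref{thm:sep} applies.
\end{Proof}

\subsection{Key Insights}

Without an adversary, a bounded-degree network is fresh if its balls grow quickly \cite{mm}. With an adversary, it must also be hard to cut into pieces. A balanced binary tree is much fresher than a square grid when all nodes are honest. With one infected node the order is reversed, since the minimax ages are $\Omega(\sqrt n)$ and $\Theta(n^{1/3})$.

Both ends of Theorem~\ref{thm:sep} are attained. On grids, the proof of Corollary~\ref{cor:examples} shows that $V_f=\Theta(\kappa_f)$. On a bounded-degree expander, all components other than the largest have total size $O(|S|)$, so $\kappa_1=O(1)$. Yet $V_1=\Omega(\log n)$ by Corollary~\ref{cor:fcn}. Here the constants depend on the degree and the expansion.

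Toll gossip never decides who is infected, which would be impossible under the mimicry attack. The three copies of $b(F)$ in Theorem~\ref{thm:toll} correspond to the three things that the adversary can still do: withhold the packets it should relay, inject stale packets, and forge reports. Each is limited by the load that the benchmark routing assigns to $F$.

\section{Conclusion}

For opaque payloads and a fixed infected set, we determined the minimax truncated age under timestomping on every Poisson gossip network, up to universal constants. On two-way networks, it is attained with one payload per node by backdating timestamps according to learned tolls. The linear age found in \cite{ku} for the fully connected network can therefore be removed by changing the protocol, whereas the damage permitted by small separators cannot.

Three questions remain. Toll gossip needs precomputed budgets and a log of the current frame, and our bound on its adaptation time is a large polynomial. It is open how far these costs can be reduced, which matters if the infected set moves. For one-way networks, our protocol forwards many payloads, and we do not know whether one suffices. Finally, our lower bounds do not cover protocols that compare payloads, which may achieve a smaller age.

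\end{document}
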